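\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square,comma]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Optimal Group Selection and Direction Consistency\\ in Network Granger Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variables of a Granger causal network often fall into known groups, and a relevant group may contain many irrelevant members. Basu, Shojaie and Michailidis showed that, under an irrepresentable condition, group lasso selects the relevant groups and estimates their directions. We determine the minimax rates for both tasks, at every level of group misspecification, and attain them in polynomial time. The irrepresentable condition is replaced by eigenvalue bounds, and the required sample size remains linear in the number of relevant groups. Groups can be selected exactly at signal strengths far too small for their directions to be estimated. The results hold for any number of replicates, including a single trajectory.
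\end{abstract}

\section{Introduction}

We study the recovery of a directed network from time course data on grouped variables. In a network Granger causal (NGC) model, $p$ time series follow a vector autoregression (VAR), and each nonzero coefficient is an edge. Groups such as genetic pathways or industrial sectors reduce the dimension, because each node is driven by only a few of them. Such groups are rarely exact. One therefore wants to find the active groups and also the relative effects of their members.

\citet{bsm} formalized this goal as \emph{direction consistency}: inactive groups are estimated as zero, and the unit vector of each active group is estimated to within $\delta$. Suppose that a node has $s$ active groups out of $G$, that groups have at most $k$ members, and that active groups have coefficient norm at least $b$. Their Theorem 4.1 assumes a uniform irrepresentable condition (IC). For group lasso based on $n$ replicates it gives
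\begin{equation}\label{old}
\delta\asymp\sqrt{\frac{s(k+\log G)}{nb^2}} .
\end{equation}
They leave the case without replicates as an open problem.

Sharper results are known for regression with a design independent of the noise. Under a coherence condition, $nb^2\gtrsim k+\log G$ suffices for group selection \citep{lounici}, and nonconvex penalties can dispense with incoherence \citep{loh}. The closest result for misspecified groups is that of \citet{liu25}. With $r$ nonzero coefficients per active group, they recover the whole support when $nb^2\gtrsim\log G+r\log(sk)$ and every nonzero coefficient is individually detectable. In the Gaussian sequence model, groups can be selected at the lower level $\log G+\sqrt{k\log G}$ \citep{ingster,butucea}, but there the groups do not interfere with one another. For a single VAR trajectory, \citet{bm} obtain $\ell_2$ bounds, which lose a factor $\sqrt s$ when used for exact selection. \citet{fattahi} prove exact recovery under incoherence, with a sample size quadratic in the sparsity.

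In this paper we consider a well conditioned VAR($d$) model observed at $T$ time points on $n\ge1$ replicates. We write $N=n(T-d)$ and work in the usual group lasso regime $N\gtrsim s(k+\log G)$. Our contributions are the following.

(i) The active groups can be selected exactly, in polynomial time, as soon as
\begin{equation}\label{newsel}
Nb^2\gtrsim\log G+r\log\Big(1+\frac{\sqrt{k\log G}}{r}\Big).
\end{equation}
Neither an IC nor a lower bound on individual coefficients is needed. The right side never exceeds $\log G+\sqrt{k\log G}$.

(ii) The directions can then be estimated with error
\begin{equation}\label{newdir}
\delta\asymp\sqrt{\frac{r\log(ek/r)+\log s}{Nb^2}} .
\end{equation}
Compared with \eqref{old}, the factor $s$ disappears, $k$ and $\log G$ are reduced, and $n$ becomes $N$.

(iii) No estimator can improve on \eqref{newsel} or, for $r\ge2$, on \eqref{newdir} by more than a constant factor.

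To our knowledge, (i) is new even for independent observations with an unknown, correlated design.

\section{Model and Framework}\label{secmodel}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The coordinates of $v$ in group $g$ form $v_{[g]}$, and those in a set $J$ of groups form $v_J$. The direction of $v$ is $D(v)=v/\|v\|$, with $D(0)=0$. We put $\phi(j)=j\log(ek/j)$ and $\phi(0)=0$. Positive constants $c,C,C_0,C_1$ depend only on the number $\Lambda$ introduced below, and $c,C$ may change from line to line.

\medskip\noindent
\textbf{The model.} We observe $n$ independent replicates of the stable, stationary process
\[
X^t=A^1X^{t-1}+\dots+A^dX^{t-d}+\epsilon^t,\qquad t=1,\dots,T .
\]
The innovations are independent $N(0,\Sigma_\epsilon)$ vectors, with $\Sigma_\epsilon$ unknown and positive definite. The number $d<T$ is a known upper bound on the order. Fix a node $i$, let $\sigma^2=(\Sigma_\epsilon)_{ii}$, and let $\beta$ be the $i$th row of $[A^1:\dots:A^d]$. Let $x_t$ stack $X^{t-1},\dots,X^{t-d}$. Listing the pairs $(X^t_i,x_t)$, $d<t\le T$, by replicate and then by time gives
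\[
y=\X\beta+\sigma\xi,\qquad \xi\sim N(0,I_N).
\]
Note that $\X$ depends on $\xi$. Its columns are partitioned into $G\ge2$ groups of size at most $k$. The set $S=\{g:\beta_{[g]}\neq0\}$ satisfies $1\le|S|\le s$. Group $g$ has $r_g\le r\le k$ nonzero coefficients, and $\|\beta_{[g]}\|\ge b$ for $g\in S$.

Let $\Sigma=\Cov(x_t)$, and let $\varrho_h=\|\Sigma^{-1/2}\Cov(x_{t+h},x_t)\Sigma^{-1/2}\|$ be the largest canonical correlation at lag $h$. For some $\Lambda\ge1$ we use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\sigma^2\le\Lambda$, \ $\Sigma\succeq\Lambda^{-1}I$, \ and \ $\sum_{h=0}^{T-d-1}(h+1)\varrho_h\le\Lambda$.
\item[\textbf{(A2)}] $\Sigma\preceq\Lambda I$.
\end{itemize}
\citet{bsm} regress the last time point on all earlier ones. This is the case $d=T-1$, where $N=n$ and the sum in (A1) equals one. For an example with arbitrary $T$, take a VAR(1) model with $\Sigma_\epsilon=I$ and $\|A^1\|\le a<1$. Then $I\preceq\Sigma\preceq(1-a^2)^{-1}I$, $\varrho_1^2=\|I-\Sigma^{-1}\|\le a^2$ and $\varrho_h\le\varrho_1^h$. Both assumptions therefore hold with $\Lambda=(1-a)^{-2}$.

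\medskip\noindent
\textbf{Balanced least squares.} Let $m=\lfloor N/3\rfloor$. Segment 1 consists of the first $m$ rows, and segment 2 of the last $m$ rows. When a single segment is under discussion, $\X,y,\xi$ refer to that segment. Cut it into consecutive blocks of length $\ell=\lceil\sqrt m\rceil$, the last possibly shorter. Let $\bd(\cdot)$ extract the corresponding block diagonal part of an $m\times m$ matrix.

For a set $J$ of groups, let $P_J$ be the orthogonal projector onto the span of $\X_J$. Suppose that $\X_J$ has full column rank and $\|\bd(P_J)\|<1/100$. Lemma \ref{weights} shows that there is a unique block diagonal matrix $K_J$, with $I\preceq K_J\preceq2I$, such that
\begin{equation}\label{balance}
M_J:=K_J-K_J\X_J(\X_J'K_J\X_J)^{-1}\X_J'K_J\qquad\text{satisfies}\qquad\bd(M_J)=I .
\end{equation}
It is computed by iterating a contraction. We set $K_\emptyset=M_\emptyset=I$. The \emph{balanced estimate} $\tilde\beta(J)$ equals $(\X_J'K_J\X_J)^{-1}\X_J'K_Jy$ on $J$ and zero elsewhere. Define
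\[
z(J)=\sqrt m\,\tilde\beta(J)+\X'M_Jy/\sqrt m .
\]
The second term vanishes on $J$. Thus $z(J)$ records fitted coefficients inside $J$ and correlations with the residual outside $J$. Superscripts $(1)$ and $(2)$ indicate the segment.

\medskip\noindent
\textbf{Group selection.} Fix a confidence parameter $u\ge1$ and put
\[
L=\log G+u,\qquad\chi=\frac{\sqrt{kL}}r,\qquad\psi=L+r\log(1+\chi),\qquad\theta^2=8\Lambda^2\log(1+\chi).
\]
Let $\eta(v)=\mathrm{sgn}(v)(|v|-\theta)_+$, applied coordinatewise. The \emph{score} of group $g$ is
\[
V_g(J)=\big\langle\eta\big(z^{(1)}(J)_{[g]}\big),\,z^{(2)}(J)_{[g]}\big\rangle .
\]
Given a threshold $\lambda$ and an integer $Q\ge1$, start from $J=\emptyset$ and $H=m$. While $H\ge1$, perform the following round.
\begin{enumerate}
\item \emph{Expand.} Repeat $Q$ times: add to the current $J$ a set $U\subseteq J^c$ that maximizes $\sum_{g\in U}V_g(J)$ subject to $|U|\le\min(s,H)$.
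\item \emph{Prune.} Recompute the scores and keep the groups of $J$ with $V_g(J)>\lambda$. If there are more than $s$ of them, keep the $s$ with the largest scores.
\item Replace $H$ by $H/2$.
\end{enumerate}
The final set is $\hat S$. If the conditions preceding \eqref{balance} ever fail, the procedure returns $\emptyset$. It needs $O(Q\log N)$ balanced fits, each followed by a sort.

\medskip\noindent
\textbf{Thresholding within groups.} The estimate $\hat\beta(J)$ is zero outside $J$. For $g\in J$ it is
\begin{equation}\label{thres}
\hat\beta(J)_{[g]}=m^{-1/2}\argmin_v\big\{\|z^{(1)}(J)_{[g]}-v\|^2+C_1\phi(\|v\|_0)\big\},
\end{equation}
which is also computed by sorting. Our final estimate is $\hat\beta(\hat S)$.

\medskip\noindent
\textbf{Remark.} Several ingredients are borrowed. \citet{ms} showed that least squares with $q$ predetermined regressors can have bias of order $q/N$. They correct it by choosing, through a contraction, a weighting under which subdiagonal traces of the residual matrix vanish. \citet{msj} impose zeros on individual entries of such a matrix. Equation \eqref{balance} is a blockwise version of these ideas. Sample splitting and thresholding are standard for sparse quadratic functionals \citep{collier,carpentier}. Alternating expansion and pruning follows \citet{needell}, and the penalty in \eqref{thres} is of the type studied by \citet{birge}.

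\section{Estimation Consistency of Balanced Estimates}

We first suppose that the groups have been selected correctly. The following result does not need (A2). Its proof is in Appendix \ref{appmain}.

\begin{thm}\label{est}
Assume (A1). There are constants $C,C_1$ such that, if $N\ge C(|S|k+u)$, then with probability at least $1-Ce^{-u}$,
\begin{align}
\|\hat\beta(S)_{[g]}-\beta_{[g]}\|^2&\le C\,\frac{r_g\log(ek/r_g)+\log|S|+u}{N}\qquad\text{for all }g\in S,\label{grpbound}\\
\|\tilde\beta^{(1)}(S)-\beta\|_\infty&\le t_0:=C\sqrt{\frac{\log(k|S|)+u}{N}} .\label{supbound}
\end{align}
\end{thm}

\noindent
\textbf{Remark.} The bound \eqref{grpbound} adapts to the unknown misspecification of each group. It applies whenever a selection procedure returns $S$, even one that uses the same data. In particular, the selection may be done by group lasso under the IC. So in NGC models the rate \eqref{old} improves to \eqref{newdir} under the conditions of \citet{bsm} themselves.

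\section{Variable Selection Consistency of Balanced Estimates}

Selection at the level \eqref{newsel} faces two obstacles. First, an active group may be much weaker than the noise in its own coefficient estimate, so consistent pilot estimates are not available. Second, in a correlated design the omitted groups distort the statistics of all the others. The scores deal with the first obstacle, because the noise from the two segments nearly cancels in the inner product. The rounds deal with the second, because each halves a bound on the omitted signal and on the number of false groups. Our main result follows.

\begin{thm}\label{main}
Assume (A1) and (A2). There are constants $Q,C,C_1$, depending only on $\Lambda$, with the following property. Suppose that
\[
N\ge Cs(k+\log G)+Cu\qquad\text{and}\qquad C\psi\le\lambda\le Nb^2/100 .
\]
Then, with probability at least $1-Ce^{-u}$, the estimate $\hat\beta=\hat\beta(\hat S)$ satisfies:
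\begin{enumerate}
\item $\hat S=S$, and hence $\hat\beta_{[g]}=0$ for all $g\notin S$;
\item for all $g\in S$,
\[
\big\|D(\hat\beta_{[g]})-D(\beta_{[g]})\big\|\le\frac{C}{\|\beta_{[g]}\|}\sqrt{\frac{r_g\log(ek/r_g)+\log|S|+u}{N}} .
\]
\end{enumerate}
On the same event, discard the coordinates of $\tilde\beta^{(1)}(\hat S)$ whose modulus is at most $t_0$. This removes every zero coefficient and recovers the sign of every coefficient with $|\beta_j|>2t_0$.
\end{thm}

\noindent
\textbf{Remark.} Taking $u=2\log p$ covers all $p$ nodes at once. The choice $r=k$ is always allowed and gives $\psi\le L+\sqrt{kL}$. The theorem includes $n=1$, with $sk$ as large as a small multiple of $T$.

\medskip\noindent
\textbf{Optimality.} Let $\mathcal C$ be the class of VAR(1) models with $G$ groups of size $k$, $\Sigma_\epsilon=I$ and $\|A^1\|\le1/2$, whose first row $\beta$ has exactly $s$ active groups, each with norm at least $b$ and at most $r$ nonzero entries. These models satisfy (A1) and (A2) with $\Lambda=4$. The next theorem, proved in Appendix \ref{applower}, applies to all estimators, however costly.

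\begin{thm}\label{lower}
Let $G\ge2s+2$, $sb^2\le1/4$ and $N\ge k+\log G$. There is an absolute constant $c>0$ such that the following hold.\\
(a) If some estimator returns $S$ with probability at least $3/4$ throughout $\mathcal C$, then
\[
Nb^2\ge c\,\big\{\log G+r\log\big(1+\sqrt{k\log G}/r\big)\big\}.
\]
(b) Let $r\ge2$ and $0<\delta\le1/5$. If some estimator has direction error at most $\delta$ on all active groups, with probability at least $3/4$ throughout $\mathcal C$, then
\[
Nb^2\delta^2\ge c\,\{r\log(ek/r)+\log s\}.
\]
\end{thm}

\noindent
\textbf{Remark.} The quantity $\psi$ is the squared separation needed to test a single $r$-sparse normal mean in $\RR^k$ with error probability $e^{-L}$ \citep{collier,lgs,pilliat}. Thus unknown correlations, competing groups and feedback cost only a constant factor. Since $\psi\le2L+\phi(r)$, for $r\ge2$ and $N\gtrsim s(k+\log G)$ the minimax threshold for direction consistency at level $\delta\le1/5$ is
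\[
Nb^2\asymp\log G+\frac{r\log(ek/r)+\log s}{\delta^2}.
\]
When $r\asymp k$, this signal condition already implies the sample size condition, because $sb^2$ is bounded. If in addition $k\gg\log G$, then in the range $\sqrt{k\log G}\ll Nb^2\ll k$, with $N\gtrsim sk$, the groups can be selected exactly although their directions cannot be estimated.

\section{Discussion}

We have identified, up to constants, the signal strength needed for group selection and for direction consistency in Gaussian NGC models. The constants are not optimized, and we make no claim about numerical performance. The selection procedure takes upper bounds on $r$, $s$ and $\Lambda$ as inputs. It also uses (A2), whereas \citet{bsm} bound only the diagonal blocks of $\Sigma$ and impose the IC. Finally, our results do not cover $N\ll sk$. In that regime \citet{liu25} obtain exact recovery for exogenous designs when $r\ll k$ and all nonzero coefficients are large. We do not know the optimal direction error there without the latter condition.

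\appendix
\section{Auxiliary Lemmas}

Assumption (A1) is in force throughout. Let $B$ be the matrix that shifts time by one step within each replicate. The nonzero entries of $B^h$ equal one and lie on its $h$th subdiagonal. On a segment, put $Z_J=\X_J\Sigma_{JJ}^{-1/2}/\sqrt m$.

Given a family $\calJ$ of nonempty sets of groups and $0<\tau\le1/400$, let $\calE$ be the event that, on both segments,
\begin{equation}\label{good}
\|\xi\|\le2\sqrt m,\qquad\|Z_J'Z_J-I\|\le\tau,\qquad\|\bd(Z_JZ_J')\|\le\tau\qquad\text{for all }J\in\calJ .
\end{equation}

\begin{lem}[Structure of the design]\label{design}
(a) The full design can be written as
\begin{equation}\label{feedback}
\X=\X^0+\sum_{h\ge1}B^h\xi\,\alpha_h',\qquad\sum_{h\ge1}h\,\|\Sigma^{-1/2}\alpha_h\|\le\Lambda,
\end{equation}
where $\X^0$ is independent of $\xi$ and the $\alpha_h$ are deterministic.\\
(b) Suppose each $J\in\calJ$ has at most $q$ columns. If $m\ge C_\tau(q+\log|\calJ|+u)$, for a suitable $C_\tau$ depending only on $\Lambda$ and $\tau$, then $\PP(\calE^c)\le6e^{-u}$.
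\end{lem}

\begin{proof}
(a) Let $\alpha_h=\Cov(x_{t+h},\epsilon_i^t/\sigma)$ for $1\le h<T-d$, and $\alpha_h=0$ for larger $h$. The vector $x_t$ is independent of the innovations from time $t$ on. Hence the sum in \eqref{feedback} is $\EE[\X\mid\xi]$, and by joint normality the remainder is independent of $\xi$. Let $\mathcal A$ be the companion matrix. Then $\alpha_h=\mathcal A^{h-1}\alpha_1$ for $h<T-d$, and $\varrho_h=\|\Sigma^{-1/2}\mathcal A^h\Sigma^{1/2}\|$. Also $\|\Sigma^{-1/2}\alpha_1\|\le1$, since it is a multiple correlation. So $\|\Sigma^{-1/2}\alpha_h\|\le\varrho_{h-1}$.

(b) Let $v$ be a unit vector and let $\calI$ be a block or the whole segment. The covariance of $(Z_Jv)_\calI$ has trace $|\calI|/m$ and spectral norm at most $(1+2\sum_{1\le h<T-d}\varrho_h)/m\le\Lambda/m$. By Lemma 1 of \citet{laurent},
\[
\PP\Big(\big|\|(Z_Jv)_\calI\|^2-|\calI|/m\big|>2\sqrt{\Lambda u'/m}+2\Lambda u'/m\Big)\le2e^{-u'} .
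\]
Take $u'=q\log9+\log|\calJ|+\log(m+1)+u$, and use a union bound over $J$, $\calI$ and a $1/4$-net of the sphere. Passing from the net to the sphere doubles the deviation. For large $C_\tau$, both the doubled deviation and $\ell/m$ are below $\tau/2$. Finally, $\PP(\|\xi\|>2\sqrt m)\le e^{-m/2}\le e^{-u}$.
\end{proof}

\begin{lem}[Balancing weights]\label{weights}
Let $Z$ have $m$ rows and full column rank. Let $P$ be the projector onto its span, and suppose $\omega:=\|\bd(P)\|<1/100$. The map
\[
\Psi(K)=I+\bd\big(KZ(Z'KZ)^{-1}Z'K\big)
\]
is a contraction of $\{K\text{ block diagonal}:I\preceq K\preceq2I\}$, and its derivative has norm at most $1/2$ with respect to $\|\cdot\|_F$. Its fixed point $K$ satisfies $\|K-I\|\le4\omega$. With $W=(Z'KZ)^{-1}Z'K$ and $M=K-KZW$, the fixed point equation is equivalent to $\bd(M)=I$.

On the open set where $\omega<1/100$ and $\|Z'Z-I\|<1/2$, the matrices $K,W,M$ are continuously differentiable functions of $Z$. They are Lipschitz there in Frobenius norm, with an absolute constant.
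\end{lem}

\begin{proof}
The matrix $\Pi=Z(Z'KZ)^{-1}Z'$ satisfies $0\preceq\Pi^2\preceq\Pi\preceq P$. Therefore $\Psi(K)-I=K\bd(\Pi)K$ lies between $0$ and $4\omega I$. The derivative of $\Psi$ in a symmetric block diagonal direction $\Delta$ is
\[
\Delta\bd(\Pi)K+K\bd(\Pi)\Delta-K\bd(\Pi\Delta\Pi)K .
\]
Here $\|\Pi\Delta\Pi\|_F^2\le\tr(\Delta^2P)=\tr(\Delta^2\bd(P))\le\omega\|\Delta\|_F^2$. So the derivative has norm at most $4\omega+4\sqrt\omega<1/2$. The domain is convex and closed, so there is a unique fixed point. The equivalence follows from $\bd(M)=K-\Psi(K)+I$.

When $\|Z'Z-I\|<1/2$, each factor in $\Psi$, $W$ and $M$ has bounded spectral norm and is Lipschitz in $(K,Z)$ in Frobenius norm. For the inverse, use $Y_1^{-1}-Y_2^{-1}=Y_1^{-1}(Y_2-Y_1)Y_2^{-1}$. The fixed points for $Z_1,Z_2$ thus satisfy $\|K_1-K_2\|_F\le\frac12\|K_1-K_2\|_F+C\|Z_1-Z_2\|_F$. This gives the Lipschitz bounds. The implicit function theorem gives differentiability.
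\end{proof}

On $\calE$, the lemma applies to $Z_J$ for $J\in\calJ$, with $\omega\le2\tau$. It yields the matrices $K_J,M_J$ of \eqref{balance} and a matrix $W_J$. Since $W_JW_J'\preceq\|K_J\|(Z_J'Z_J)^{-1}$ and $0\preceq M_J\preceq K_J$, for $J,U\in\calJ$ we have
\begin{equation}\label{norms}
\|K_J-I\|\le8\tau,\qquad\|W_J\|^2\le2,\qquad\|Z_U'M_J\|^2\le2 .
\end{equation}

The next lemma replaces a noise-dependent matrix by a fixed one, with an error that does not depend on the dimensions. For a function $R$ on $\RR^m$ whose values are matrices with $m$ columns, write $\dv R=\sum_{t=1}^m(\partial_tR)e_t$.

\begin{lem}[Decoupling]\label{decouple}
Let $\xi\sim N(0,I_m)$, and let $\Omega\subseteq\{x:\|x\|\le2\sqrt m\}$ satisfy $\PP(\xi\in\Omega)\ge1/2$. Let $R$ be continuously differentiable on a neighborhood of $\Omega$, with
\[
\|R(x)-R(\tilde x)\|_F\le\kappa\|x-\tilde x\|/\sqrt m,\qquad\|\dv R(x)\|\le\kappa\qquad(x,\tilde x\in\Omega).
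\]
Then, for every fixed $x^0\in\Omega$ and $u'\ge1$,
\[
\PP\big(\xi\in\Omega,\ \|R(\xi)\xi-R(x^0)\xi\|>25\kappa\sqrt{u'}\big)\le e^{-u'} .
\]
\end{lem}

\begin{proof}
On $\Omega$, the function $Y=R-R(x^0)$ satisfies $\|Y\|_F\le4\kappa$. Extend it from $\Omega$ to $\RR^m$ by Kirszbraun's theorem, and project the values onto the Frobenius ball of radius $4\kappa$. The result, still called $Y$, is $\kappa/\sqrt m$-Lipschitz. Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence $\|\dv Y\|\le\kappa$ almost everywhere on $\Omega$.

The second-order Stein formula \citep{bellec} states that, for Lipschitz $f:\RR^m\to\RR^m$,
\[
\EE\big(\xi'f(\xi)-\tr\nabla f(\xi)\big)^2=\EE\|f(\xi)\|^2+\EE\tr\{(\nabla f(\xi))^2\}.
\]
Applying it to each row of $Y$ gives
\[
\EE\|Y(\xi)\xi-\dv Y(\xi)\|^2\le\EE\|Y\|_F^2+\sum_t\EE\|\partial_tY\|_F^2\le17\kappa^2 .
\]
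By Markov's inequality, $\Omega_0=\{x\in\Omega:\|Y(x)x\|\le10\kappa\}$ has probability at least $1/2-17/81>1/4$. By Gaussian isoperimetry, $\xi$ is within distance $1+\sqrt{2u'}$ of $\Omega_0$ with probability at least $1-e^{-u'}$. The map $x\mapsto Y(x)x$ is $6\kappa$-Lipschitz on $\Omega$, and $16+6\sqrt{2u'}\le25\sqrt{u'}$.
\end{proof}

Fix a segment, and condition on $\X^0$ and on the noise outside the segment. Let $\Omega$ be the set of values of the segment's noise for which $\calE$ holds. By Markov's inequality, the event that $\Omega$ has conditional probability below $1/2$ has probability at most $2\PP(\calE^c)$. In each proof of Appendix \ref{appmain} we discard this event once per segment, before taking any union bound.

\begin{lem}[Balancing removes feedback]\label{regular}
For $J,U\in\calJ$, the maps $R=W_J$, $R=Z_U'M_J$ and $R=Z_U'$ satisfy the conditions on $R$ in Lemma \ref{decouple}. The constant $\kappa$ depends only on $\Lambda$.
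\end{lem}

\begin{proof}
Drop the subscript $J$ and restrict $B$ to the segment. We have $\|\Sigma_{JJ}^{-1/2}(\alpha_h)_J\|\le\|\Sigma^{-1/2}\alpha_h\|$, so \eqref{feedback} gives
\[
Z(x)=Z(0)+\sum_hB^hx\,a_h',\qquad\sum_hh\|a_h\|\le\Lambda/\sqrt m .
\]
The same holds for $Z_U$. Hence $Z$ and $Z_U$ are $\Lambda/\sqrt m$-Lipschitz in Frobenius norm, and Lemma \ref{weights} gives the required smoothness and Lipschitz bounds. It remains to bound the divergences.

Put $F=I-ZW$. Direct differentiation gives
\begin{align*}
\partial_tM&=F'(\partial_tK)F-M(\partial_tZ)W-W'(\partial_tZ)'M,\\
\partial_tW&=(Z'KZ)^{-1}\{Z'(\partial_tK)F+(\partial_tZ)'M\}-W(\partial_tZ)W .
\end{align*}
All undifferentiated factors have bounded spectral norm on $\Omega$. To bound $\dv M$ and $\dv W$ it therefore suffices to bound
\[
v_1=\sum_t(\partial_tZ)We_t,\qquad v_2=\sum_t(\partial_tZ)'Me_t,\qquad v_3=\sum_t(\partial_tK)Fe_t .
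\]
Since $\partial_tZ=\sum_hB^he_ta_h'$, we have $v_1=\sum_hB^hW'a_h$, and so $\|v_1\|\le C$.

Next, $v_2=\sum_ha_h\tr\{(B^h)'M\}$. The trace is a sum of entries $M_{t+h,t}$. Because $\bd(M)=I$, such an entry vanishes unless $t$ and $t+h$ lie in different blocks. This happens for at most $hm/\ell\le h\sqrt m$ values of $t$. Thus $\|v_2\|\le2\sqrt m\sum_hh\|a_h\|\le2\Lambda$.

For $v_3$, note that any $m\times m$ matrix $Y$ and vector $v$ satisfy
\begin{equation}\label{pinch}
\sum_t\|\bd(Ye_tv')\|_F^2=\sum_{\text{blocks }\calI}\|Y_{\calI:}\|_F^2\,\|v_\calI\|^2\le\ell\,\|Y\|^2\|v\|^2,
\end{equation}
where $Y_{\calI:}$ denotes the rows of $Y$ in $\calI$. Differentiating $K=\Psi(K)$ and using the contraction bound gives
\[
\|\partial_tK\|_F\le4\|\bd\{M(\partial_tZ)W\}\|_F\le4\sum_h\|\bd\{MB^he_t(W'a_h)'\}\|_F .
\]
Minkowski's inequality and \eqref{pinch} now give $\sum_t\|\partial_tK\|_F^2\le C\ell/m$. Each $\partial_tK$ is symmetric and block diagonal. So for a unit vector $v$, the Cauchy--Schwarz inequality and \eqref{pinch} give
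\[
v'v_3=\sum_t\tr\{(\partial_tK)\bd(Fe_tv')\}\le C\sqrt{\ell/m}\,\sqrt\ell\le C .
\]

Finally, $\dv(Z_U'M)=\sum_t(\partial_tZ_U)'Me_t+Z_U'\dv M$, and the first term is bounded exactly as $v_2$ was. This also covers $M=I$.
\end{proof}

\section{Proof of Main Results}\label{appmain}

\begin{proof}[Proof of Theorem \ref{est}]
Take $\calJ=\{S\}$ and $\tau=1/400$, and work on segment 1. On $\calE$ we have $z(S)_S=\sqrt m\beta_S+w$, where $w=\sigma\Sigma_{SS}^{-1/2}W_S\xi$. By Lemmas \ref{design}, \ref{decouple} and \ref{regular}, with probability at least $1-Ce^{-u}$ we have $\|w-\bar w\|\le C\sqrt u$. Here $\bar w$ is conditionally centered Gaussian, with covariance at most $2\Lambda^2I$ by \eqref{norms}.

A group has at most $e^{\phi(j)}$ subsets of size $j$, and $\phi(j)\ge j$. Apply Gaussian concentration to $\bar w$ on each such subset of each active group, with failure probability $e^{-2\phi(j)-u}/|S|$. With probability at least $1-Ce^{-u}$, every subset $\calI$ of every active group then satisfies
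\begin{equation}\label{subsets}
\|w_\calI\|^2\le C'\{\phi(|\calI|)+\log|S|+u\},
\end{equation}
where $C'$ depends only on $\Lambda$. The case $|\calI|=1$ gives \eqref{supbound}.

Fix $g\in S$. Let $\calI$ and $\hat\calI$ be the supports of $\beta_{[g]}$ and $\hat\beta(S)_{[g]}$, and put $\Delta=\sqrt m(\hat\beta(S)-\beta)_{[g]}$. By \eqref{thres},
\[
\|\Delta\|^2+C_1\phi(|\hat\calI|)\le2\langle w_{[g]},\Delta\rangle+C_1\phi(r_g)\le\tfrac12\|\Delta\|^2+2\|w_\calI\|^2+2\|w_{\hat\calI}\|^2+C_1\phi(r_g).
\]
Taking $C_1=2C'$ and using \eqref{subsets} gives \eqref{grpbound}.
\end{proof}

From now on (A2) is also assumed. For a set $J$, let $\beta^J$ be the population regression vector, equal to $\Sigma_{JJ}^{-1}(\Sigma\beta)_J$ on $J$ and zero elsewhere. Put
\[
\gamma=\beta-\beta^J,\qquad E=E(J)=m\,\gamma'\Sigma\gamma,\qquad\mu=\sqrt m\,(\beta^J+\Sigma\gamma).
\]
Thus $E$ is the omitted signal, $(\Sigma\gamma)_J=0$, and $\mu$ is the population version of $z(J)$. Let $\mu^\circ$ equal $\mu$ on the coordinates where $\beta_j\ne0$, and zero elsewhere. We record four facts:
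\begin{gather}
E/\Lambda\le m\|\beta_{J^c}\|^2\le m\|\gamma\|^2\le\Lambda E,\label{p1}\\
\|(\mu-\sqrt m\beta)_J\|^2\le\Lambda E,\qquad\|\mu_{J^c}\|^2\le\Lambda E,\label{p2}\\
\|\mu^\circ_{S\setminus J}\|^2\ge E/\Lambda,\label{p3}\\
E(J\cup U)\le E(J)-\|\mu_U\|^2/\Lambda\qquad\text{for }U\subseteq J^c.\label{p4}
\end{gather}
The first two follow from the eigenvalue bounds, the identity $\gamma_{J^c}=\beta_{J^c}$ and the minimizing property of $\beta^J$. For \eqref{p3}, write $E=\sqrt m\langle\beta_{J^c},\mu^\circ_{J^c}\rangle$ and use \eqref{p1}. For \eqref{p4}, evaluate the population loss at $\beta^J+(\Sigma\gamma)_U/\Lambda$.

The next proposition compares the scores with $\mu$. Its error term is proportional to the number of groups in play, rather than to $s$. This allows the same data to be used in every round.

\begin{prop}\label{scores}
Fix $Q\ge1$. Suppose $N\ge C_Q\{s(k+\log G)+u\}$ for a suitable $C_Q$ depending on $\Lambda$ and $Q$. Then, with probability at least $1-Ce^{-u}$, the following holds for all $J$ with $|J|\le(Q+1)s$ and all $U$ with $|U|\le s$ and either $U\subseteq J$ or $U\subseteq J^c$. The scores $V_g(J)$ are well defined, and
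\[
\tfrac14\|\mu^\circ_U\|^2-\varepsilon\le\sum_{g\in U}V_g(J)\le2\|\mu_U\|^2+\varepsilon,\qquad\varepsilon=\frac{E(J)}{16\Lambda}+C_0\psi\,\big(|J\triangle S|+|U|\big).
\]
The constants $C$ and $C_0$ do not depend on $Q$.
\end{prop}

\begin{proof}
Let $\calJ$ consist of all nonempty sets of at most $(Q+3)s$ groups. The number $\tau$, which depends only on $\Lambda$, is fixed in Step 4. The constants in Steps 1--3 do not depend on it. By Lemma \ref{design}, $\PP(\calE^c)\le6e^{-u}$.

The case $U=\emptyset$ is trivial. Otherwise put $\nu=|J\triangle S|+|U|$ and $u'=3\nu L$. There are at most $(2G)^\nu$ pairs $(J,U)$ with a given $\nu$, and $\sum_{\nu\ge1}(2G)^\nu e^{-3\nu L}\le2e^{-u}$. It therefore suffices to treat one pair, on $\calE$, with failure probability $Ce^{-u'}$.

On segment $a\in\{1,2\}$ write
\[
z^{(a)}:=z^{(a)}(J)_U=\mu^{(a)}+w^{(a)},\qquad\mu^{(a)}=R\X\beta,\qquad w^{(a)}=\sigma R\xi .
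\]
Here $R$ consists of the rows $U$ of $\Sigma_{JJ}^{-1/2}W_J$ if $U\subseteq J$, and $R=\Sigma_{UU}^{1/2}Z_U'M_J$ if $U\subseteq J^c$. By Lemma \ref{regular}, Lemma \ref{decouple} applies to $R$ with $\kappa=C$. By \eqref{norms}, $\sigma^2\|R\|^2\le2\Lambda^2$.

\medskip\noindent
\emph{Step 1: the signal.} Let $v=\X\gamma$. Apply \eqref{good} to $J\cup S\cup U$ and use $\|K_J-I\|\le8\tau$. This gives $\|v\|\le2\sqrt E$ and
\[
\big\|(\X'K_Jv/\sqrt m-\sqrt m\,\Sigma\gamma)_{J\cup U}\big\|\le C\tau\sqrt E .
\]
Since $(\Sigma\gamma)_J=0$, it follows that $\|W_Jv\|\le C\tau\sqrt E$. Now $\mu^{(a)}=\sqrt m(\beta^J)_U+Rv$ and $M_Jv=K_Jv-K_JZ_JW_Jv$. Hence
\begin{equation}\label{signal}
\|\mu^{(a)}-\mu_U\|\le C\tau\sqrt E .
\end{equation}
Put $\rho=\|\mu_U^\circ\|+\sqrt E$. By \eqref{p2} and \eqref{signal}, the vectors $\mu_U$, $\mu^{(1)}$ and $\mu^{(2)}$ have norm at most $C\rho$.

\medskip\noindent
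\emph{Step 2: the noise of segment 1.} Condition on $\X^0$ and on the noise outside segment 1, and fix $x^0\in\Omega$. Let $\bar w=\sigma R(x^0)\xi^{(1)}$, a centered Gaussian vector. By Lemma \ref{decouple}, $\|w^{(1)}-\bar w\|\le C\sqrt{u'}$ except with probability $e^{-u'}$. Each coordinate of $\bar w$ has variance at most $2\Lambda^2$, so
\[
\EE\,\eta(\bar w_j)^2\le\int_0^\infty4x\,e^{-(\theta^2+x^2)/(4\Lambda^2)}\,dx=\frac{8\Lambda^2}{(1+\chi)^2}.
\]
The map $\eta$ is $1$-Lipschitz. Gaussian concentration therefore gives, with failure probability $Ce^{-u'}$,
\begin{equation}\label{n1}
\|\eta(w^{(1)})\|\le C\Big(\frac{\sqrt{k|U|}}{1+\chi}+\sqrt{u'}\Big).
\end{equation}

Let $\bar\mu$ be the value of $\mu^{(2)}$ when $\xi^{(1)}=x^0$. It is conditionally fixed, and $\|\bar\mu\|\le C\rho$. The noise of segment 1 reaches segment 2 only through lags $h>m$, and $\sum_{h>m}\|\Sigma^{-1/2}\alpha_h\|\le\Lambda/m$. Also $\|\xi^{(1)}-x^0\|\le4\sqrt m$. So replacing $\xi^{(1)}$ by $x^0$ changes the matrices $Z_J,Z_U$ of segment 2 by at most $4\Lambda/m$ in Frobenius norm, and its vector $v$ by at most $4\Lambda\sqrt E/m$. Lemma \ref{weights} then gives $\|\mu^{(2)}-\bar\mu\|\le C\sqrt E/m$. Now write
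\[
\langle\eta(w^{(1)}),\mu^{(2)}\rangle=\langle\eta(w^{(1)})-\eta(\bar w),\mu^{(2)}\rangle+\langle\eta(\bar w),\mu^{(2)}-\bar\mu\rangle+\langle\eta(\bar w),\bar\mu\rangle .
\]
In absolute value, the first term is at most $C\rho\sqrt{u'}$. The second is at most $C\sqrt{E/m}$, because $\|\bar w\|\le C\sqrt m$. The third is an odd, $C\rho$-Lipschitz function of $\xi^{(1)}$, so it concentrates around zero. Hence, with failure probability $Ce^{-u'}$,
\begin{equation}\label{n2}
|\langle\eta(w^{(1)}),\mu^{(2)}\rangle|\le C\rho\sqrt{u'} .
\end{equation}

\noindent
\emph{Step 3: the noise of segment 2.} Condition instead on $\X^0$ and on the noise outside segment 2. Then $z^{(1)}$ is fixed. Lemma \ref{decouple} and a Gaussian tail bound give, with failure probability $Ce^{-u'}$,
\begin{equation}\label{n3}
|\langle\eta(z^{(1)}),w^{(2)}\rangle|\le C\sqrt{u'}\,\|\eta(z^{(1)})\|\le C\sqrt{u'}\,\big(\rho+\|\eta(w^{(1)})\|\big).
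\end{equation}

\noindent
\emph{Step 4: conclusion.} We have
\[
\sum_{g\in U}V_g(J)=\langle\eta(z^{(1)})-\eta(w^{(1)}),\mu^{(2)}\rangle+\langle\eta(w^{(1)}),\mu^{(2)}\rangle+\langle\eta(z^{(1)}),w^{(2)}\rangle .
\]
By \eqref{signal}, the first term is within $C\tau\rho\sqrt E$ of $\Gamma=\langle\eta(\mu_U+w^{(1)})-\eta(w^{(1)}),\mu_U\rangle$. For real $x$ and $w$, the number $x\{\eta(x+w)-\eta(w)\}$ lies in $[0,x^2]$. It is also at least $x^2-2\theta|x|\ge x^2/2-2\theta^2$. Use the latter bound on the at most $r|U|$ coordinates where $\beta_j\ne0$. This gives
\[
\tfrac12\|\mu_U^\circ\|^2-16\Lambda^2|U|\psi\le\Gamma\le\|\mu_U\|^2 .
\]
Moreover $u'\le3\nu\psi$, and
\[
\frac{\sqrt{u'k|U|}}{1+\chi}\le2\nu r\,\frac{\chi}{1+\chi}\le2\nu r\log(1+\chi)\le2\nu\psi .
\]
Combining \eqref{n1}--\eqref{n3}, we obtain
\[
\Big|\sum_{g\in U}V_g(J)-\Gamma\Big|\le C\rho\,(\tau\sqrt E+\sqrt{u'})+C\nu\psi\le\tfrac14\|\mu_U^\circ\|^2+C\tau E+C\nu\psi/\tau .
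\]
It remains to choose $\tau\le1/400$ so that $C\tau\le1/(16\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Proposition \ref{scores}. Until $Q$ is chosen, the constants $c,C$ do not depend on it. Since $m\ge N/4$, we have $mb^2\ge24\lambda$. We may also assume $\lambda\ge\max(2C_0\psi,\Lambda^2)$. Define the potential
\[
\Phi(J)=m\|\beta_{J^c}\|^2+\lambda|J\setminus S|\ \ge\ \lambda\,|J\triangle S| .
\]
We show that the conditions $|J|\le s$ and $\Phi(J)\le\lambda H$ hold initially and are preserved by each round. Initially $H=m$, and $\|\beta\|^2\le\Lambda\beta'\Sigma\beta\le\Lambda\,\mathrm{Var}(X_i^t)\le\Lambda^2\le\lambda$, as required.

\medskip\noindent
\emph{Expansion.} Throughout the expansion step we have
\[
|J|\le(Q+1)s,\qquad|J\triangle S|\le(Q+1)H,\qquad|S\setminus J|\le\min(s,H).
\]
So $S\setminus J$ is always an admissible choice, and the added set $U$ has at least its total score. Apply Proposition \ref{scores} to both sets and use \eqref{p3}:
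\[
2\|\mu_U\|^2\ge\frac{E(J)}{4\Lambda}-\frac{E(J)}{8\Lambda}-CQH\psi .
\]
By \eqref{p4}, $E(J\cup U)\le\{1-1/(16\Lambda^2)\}E(J)+CQH\psi$. At the start of the round, $E(J)\le\Lambda\lambda H$ by \eqref{p1}. Let $\bar J$ be the set after $Q$ additions. Then
\begin{equation}\label{expand}
\Xi:=E(\bar J)+QH\psi\le C\,(e^{-cQ}\lambda+Q\psi)\,H .
\end{equation}

\noindent
\emph{Pruning.} In this step $\mu$ and the scores are evaluated at $\bar J$. Let $J^+$ be the pruned set. Let $U_+=J^+\setminus S$ be the false groups that are kept, and $U_-=(\bar J\cap S)\setminus J^+$ the true groups that are deleted. Both have at most $s$ elements.

By \eqref{p2}, $\|\mu_{U_+}\|^2\le\Lambda E(\bar J)$. Proposition \ref{scores} then gives
\[
\lambda|U_+|\le\sum_{g\in U_+}V_g\le C\,\Xi+\tfrac12\lambda|U_+| .
\]
Hence both $\lambda|U_+|$ and $\sum_{g\in U_+}V_g$ are at most $C\,\Xi$.

If $|J^+|<s$, every deleted group has score at most $\lambda$. If $|J^+|=s\ge|S|$, then $|U_-|\le|U_+|$, and no deleted score exceeds a retained one. In either case
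\[
\sum_{g\in U_-}V_g\le\lambda|U_-|+\sum_{g\in U_+}V_g\le\lambda|U_-|+C\,\Xi .
\]
On the other hand, \eqref{p2} gives $\|\mu^\circ_{U_-}\|^2\ge\frac m2\|\beta_{U_-}\|^2-\Lambda E(\bar J)$. By Proposition \ref{scores} and $mb^2\ge24\lambda$,
\[
\frac m8\|\beta_{U_-}\|^2\le\frac32\lambda|U_-|+C\,\Xi\le\frac m{16}\|\beta_{U_-}\|^2+C\,\Xi .
\]
Together with \eqref{p1}, these bounds show that
\[
\Phi(J^+)=m\|\beta_{\bar J^c}\|^2+m\|\beta_{U_-}\|^2+\lambda|U_+|\le C\,\Xi .
\]
In view of \eqref{expand}, choose first $Q$ and then the lower bound on $\lambda/\psi$ so large that $\Phi(J^+)\le\lambda H/2$. This completes the induction.

At termination $H<1$, so $|\hat S\triangle S|\le\Phi(\hat S)/\lambda<1$. Thus $\hat S=S$. The remaining claims follow from Theorem \ref{est} and the inequality $\|D(\tilde v)-D(v)\|\le2\|\tilde v-v\|/\|v\|$ for $v\ne0$.
\end{proof}

\noindent
\textbf{Remark.} The fixed points need not be computed exactly. On $\calE$ we have $\|y\|\le C\sqrt m$, so $O(\log N)$ iterations of $\Psi$ give each $V_g(J)$ and each $z(J)_{[g]}$ to within an error of one. Such errors are absorbed by the constants in Proposition \ref{scores} and in \eqref{subsets}.

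\section{Proof of the Lower Bounds}\label{applower}

\begin{proof}[Proof of Theorem \ref{lower}]
We use a form of Fano's inequality. Suppose that $P_1,\dots,P_q$, with $q\ge2$, give probability at least $3/4$ to their respective members of a family of disjoint events. Any law $P_0$ gives probability at most $1/q$ to one of these events. The data processing inequality then gives
\begin{equation}\label{fano}
\max_j\mathrm{KL}(P_j\|P_0)\ge\tfrac34\log\frac{3q}4+\tfrac14\log\frac{q}{4(q-1)}\ge c\log q .
\end{equation}

All our models have $A^1=e_1\beta'$ with $\|\beta\|^2=sb^2$. Series 1 belongs to group 1, and $\beta_{[1]}=0$. The other series are then independent white noises, so the columns of $\X$ outside group 1 have independent standard normal entries. The initial law $N(0,I+sb^2e_1e_1')$ is common to all the models.

(a) We use the standard second moment method for sparse alternatives \citep[cf.][]{collier}. Fix $\beta_{[2]}=\dots=\beta_{[s]}=be_1$. Let $P_0$ have the dynamics given by these $s-1$ groups and the common initial law. Take $r$ disjoint subsets of $\{1,\dots,k\}$, each of size $\lfloor k/r\rfloor$. Construct a random $\zeta\in\RR^k$ by placing, independently in each subset, one entry $\pm b/\sqrt r$ with uniform position and sign. For $g>s$, let $P_g$ be the mixture of the models with $\beta_{[g]}=\zeta$ added. These $G-s\ge G/2$ mixtures have distinct active sets.

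Let $\tilde\zeta$ be an independent copy of $\zeta$ and put $\iota=\zeta'\tilde\zeta$. Under $P_0$, the likelihood ratio for a given $\zeta$ is $\exp(\xi'\X_{[g]}\zeta-\|\X_{[g]}\zeta\|^2/2)$. Therefore
\[
\EE_0\Big(\frac{dP_g}{dP_0}\Big)^2=\EE\exp(\zeta'\X_{[g]}'\X_{[g]}\tilde\zeta)=\EE\{(1-\iota-b^2)(1-\iota+b^2)\}^{-N/2}\le e^{2Nb^4}\,\EE e^{N\iota}.
\]
The second equality uses the independence of $\X_{[g]}(\zeta+\tilde\zeta)$ and $\X_{[g]}(\zeta-\tilde\zeta)$. The inequality uses $|\iota|\le b^2\le1/4$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Put $\chi_0=\sqrt{k\log G}/r$. Suppose that $2Nb^2\le c_0\{\log G+r\log(1+\chi_0)\}$ for some $c_0\le1$. Since $N\ge k+\log G$, this implies $2Nb^4\le c_0^2\log G$. If $Nb^2\le c_0\log G$, then $\log\EE e^{N\iota}\le c_0\log G$ trivially. Otherwise $Nb^2\le c_0r\log(1+\chi_0)$, and by convexity of $\cosh$,
\[
\log\EE e^{N\iota}=r\log\Big(1+\frac{\cosh(Nb^2/r)-1}{\lfloor k/r\rfloor}\Big)\le\frac{2r^2}{k}\cdot\frac{c_0\chi_0^2}{2(1+\chi_0)}\le c_0\log G .
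\]
By Jensen's inequality, $\mathrm{KL}(P_g\|P_0)\le2c_0\log G$ for all $g>s$. For small $c_0$ this contradicts \eqref{fano}.

(b) Take $r-1$ disjoint subsets of $\{1,\dots,k-1\}$, each of size $k_0=\lfloor(k-1)/(r-1)\rfloor$. Consider the unit vectors with one entry $\pm(r-1)^{-1/2}$ in each subset. They correspond to words of length $r-1$ over an alphabet of size $2k_0$. The Gilbert--Varshamov bound gives a family $\mathcal Z$ of at least $(2k_0)^{(r-1)/4}$ words at mutual Hamming distance at least $(r-1)/8$. The corresponding vectors are at least $1/2$ apart, and $\log|\mathcal Z|\ge c\,\phi(r)$.

Let $P_0$ have $\beta_{[g]}=be_1$ for $g=2,\dots,s+1$. For each such $g$ and each $\zeta\in\mathcal Z$, define an alternative by replacing $\beta_{[g]}$ with $b(\sqrt{1-25\delta^2},\,5\delta\zeta)$. These $s|\mathcal Z|$ models belong to $\mathcal C$. Any two of them differ by more than $2\delta$ in the direction of some active group, so the events of successful estimation are disjoint. Each coefficient vector is within squared distance $50b^2\delta^2$ of that of $P_0$, so each divergence from $P_0$ is at most $25Nb^2\delta^2$. The claim follows from \eqref{fano}.
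\end{proof}

\end{document}
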